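# The best Toland-Fenchel-Lagrange bound of a DC program with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value of a DC program with convex constraints depends only on the difference $f-g$, whereas the value of its Toland-Fenchel-Lagrange dual depends on the pair $(f,g)$. We ask how large the dual value can be made, with no constraint qualification, by adding the same continuous convex function to $f$ and $g$. If the Banach space $X$ of the program is a subspace of a weakly compactly generated space, the supremum is the limit value of an explicit relaxation, and it is approached along a family of functions depending only on $X$. The validity of this formula on all products of $X$ with a Hilbert space characterizes such subspaces. For convex programs in any Banach space, the supremum is given by the weak\* sequential closure of the set occurring in the closedness condition (CC). We deduce an approximate Farkas lemma for Lipschitz data, and characterizations of reflexive, quasi-reflexive and Grothendieck spaces. Semi-definite constraints on $\ell_1$ serve as an illustration.

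**Keywords:** DC programs, DC decompositions, closedness conditions, Toland-Fenchel-Lagrange duality, Farkas lemmas, weakly compactly generated spaces.

**AMS:** 90C26, 90C46, 49N15, 46B10, 46B26.

## 1 Introduction

We are concerned with the DC program

$$(\mathrm P)\qquad \inf\ f(x)-g(x)\quad\text{subject to}\quad x\in C,\ h(x)\in -S .$$

The following assumptions are in force everywhere. $X$ is a real Banach space, $C\subset X$ is closed and convex, and $f,g:X\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous (l.s.c.). $S$ is a closed convex cone in a locally convex Hausdorff space $Z$, with dual cone $S^+$. The mapping $h:X\to Z$ is $S$-convex, and $\lambda h:=\lambda\circ h$ is l.s.c. for all $\lambda\in S^+$. The feasible set $A:=C\cap h^{-1}(-S)$ contains a point $x_0\in\operatorname{dom}f$, and $\inf(\mathrm P)$ is taken over $A\cap\operatorname{dom}f$. Put

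$$K:=\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*,\qquad E:=\operatorname{epi}f^*+K .$$

The value of the **Toland-Fenchel-Lagrange dual** of (P) is

$$D(f,g):=\inf_{x^*\in\operatorname{dom}g^*}\ \sup_{\lambda\in S^+,\ u,v\in X^*}\big\{g^*(x^*)-f^*(u)-(\lambda h)^*(v)-\delta_C^*(x^*-u-v)\big\}. \tag{1}$$

Dinh, Nghia and Vallet [8, Theorem 4.2] proved that $D(f,g)=\inf(\mathrm P)$ under the **closedness condition**

$$\textbf{(CC)}\qquad E\ \text{ is weak}^*\text{-closed.}$$

Condition (CC) involves $f$ but not $g$, while the program involves only $f-g$. Let $\Phi(X)$ be the set of continuous convex functions $\varphi:X\to\mathbb R$. Replacing $(f,g)$ by $(f+\varphi,g+\varphi)$ leaves (P) unchanged, but it may change the dual value. We set

$$D_\varphi:=D(f+\varphi,g+\varphi),\qquad D^\sharp:=\sup_{\varphi\in\Phi(X)}D_\varphi ,$$

and ask: *what is $D^\sharp$ when no constraint qualification is assumed?* The question has content even for linear programs. Example 7.1 is a linear program with Lagrange duality gap $1$. Writing its objective as $(f+\varphi)-\varphi$ reduces the gap to any prescribed $\epsilon\in(0,1)$, but never to $0$.

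Duals of the type (1) go back to Toland [21], and were studied under interiority conditions in [16, 17]. After [8], necessary and sufficient conditions were found for several DC duality schemes and Farkas lemmas (see [7, 12, 13]). All these results concern a fixed pair $(f,g)$. The choice of the decomposition has been studied for its effect on algorithms [1, 2]. Relaxations of convex programs to the bidual, which will be our main tool, are examined under Slater-type conditions in [5]. As far as we know, $D^\sharp$ has not been considered before.

To describe the answer, let

$$A_\epsilon:=\{x\in X\mid \langle u,x\rangle\le r+\epsilon\|u\|\ \text{ for all }(u,r)\in K\}.$$

This is the set of points within distance $\epsilon$ of each half-space that multipliers can derive from the constraints. Suppose that $X$ is a subspace of a weakly compactly generated (WCG) space, as every separable or reflexive space is. For Lipschitz $f$ and $g$ we prove that

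$$D^\sharp=\lim_{\epsilon\downarrow0}\ \inf_{x\in A_\epsilon}\,\big(f(x)-g(x)\big), \tag{2}$$

and a bidual form of (2) holds for all $f$ and $g$. The hypothesis on $X$ is sharp: if it fails, then (2) fails on the product of $X$ with some Hilbert space, and on $X$ itself when $X$ is a dual space. For $g=0$ we compute $D^\sharp$ in every Banach space.

One consequence concerns separable dual spaces. There, the duality gap can be made arbitrarily small whenever $f$ and $g$ are Lipschitz, $C$ is weak\*-closed and the functions $\lambda h$ are weak\*-l.s.c. No weak\* semicontinuity is asked of $f$ or $g$.

Section 2 collects notation and known results. Section 3 computes the dual value of a given decomposition, and Section 4 determines $D^\sharp$. Section 5 gives a generalized Farkas lemma. Section 6 identifies the spaces in which the gap can always be removed, and those in which the decomposition is irrelevant for bounded $C$. Section 7 treats semi-definite constraints.

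## 2 Preliminaries

The closed unit balls of $X$, $X^*$, $X^{**}$ are $B$, $B^*$, $B^{**}$, and $X$ is viewed as a subspace of $X^{**}$. We write $q:=\|\cdot\|^2$, $t_+:=\max\{t,0\}$ and

$$d(\xi):=\operatorname{dist}(\xi,X),\qquad N_\epsilon:=\{\xi\in X^{**}\mid d(\xi)\le\epsilon\}.$$

For a finite-dimensional subspace $G\subset X^{**}$ with annihilator $G_\perp\subset X^*$, the Hahn-Banach theorem gives

$$\operatorname{dist}(\xi,G)=\sup\{\langle u,\xi\rangle\mid u\in B^*\cap G_\perp\}\qquad(\xi\in X^{**}). \tag{3}$$

We identify $(u,r)\in X^*\times\mathbb R$ with the affine function $\langle u,\cdot\rangle-r$. For $M\subset X^*\times\mathbb R$ let

$$s_M(\xi):=\sup\{\langle u,\xi\rangle-r\mid (u,r)\in M\}\qquad(\xi\in X^{**}).$$

If $M$ is nonempty and convex, $M+\{0\}\times\mathbb R_+=M$ and $s_M\not\equiv+\infty$, then the Fenchel-Moreau theorem for the pair $(X^*,X^{**})$ gives

$$(0,-\alpha)\in\operatorname{cl}_{\|\cdot\|}M\iff s_M\ge\alpha\ \text{ on }X^{**}. \tag{4}$$

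Let $F$ be proper, l.s.c. and convex on $X$. Then $\operatorname{epi}F^*$ is the set of its continuous affine minorants. Its **biconjugate** $F^{**}:=s_{\operatorname{epi}F^*}$ is always taken on $X^{**}$. This function is convex and weak\*-l.s.c., extends $F$, and increases with $F$. It inherits any Lipschitz constant of $F$. If $F\le c$ on a set, then $F^{**}\le c$ on the weak\* closure of that set. In particular, $q^{**}$ is finite by Goldstine's theorem. For $\varphi\in\Phi(X)$ one has (see [23, Theorem 2.8.7])

$$\operatorname{epi}(F+\varphi)^*=\operatorname{epi}F^*+\operatorname{epi}\varphi^*,\qquad\text{hence}\qquad(F+\varphi)^{**}=F^{**}+\varphi^{**}. \tag{5}$$

Each $\lambda h$ is finite, convex and l.s.c. on a Banach space, hence continuous. So, for $f\in\Phi(X)$, (5) turns (1) into

$$D(f,g)=\inf_{x^*\in\operatorname{dom}g^*}\sup_{\lambda\in S^+}\{g^*(x^*)-(f+\lambda h+\delta_C)^*(x^*)\}. \tag{6}$$

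The set $K$ is a convex cone. The weak\* closures of $K$ and $E$ are $\operatorname{epi}\delta_A^*$ and $\operatorname{epi}(f+\delta_A)^*$ (see [8]). Define

$$\widehat A:=\{\xi\in X^{**}\mid\langle u,\xi\rangle\le r\ \text{ for all }(u,r)\in K\}.$$

Then $\widehat A\cap X=A$ and $s_E=f^{**}+\delta_{\widehat A}$.

A system $\{x\in C,\ \langle u_i,x\rangle\le r_i,\ i\in I\}$ is put in the form (P) with $Z=\mathbb R^I$, carrying the product topology, and $S=\mathbb R_+^I$. Its set $\widehat A$ consists of the points of the weak\* closure of $C$ in $X^{**}$ that satisfy the same inequalities.

A Banach space is **WCG** if it is the closed linear span of a weakly compact set, which can be taken absolutely convex. $X$ is **quasi-reflexive** if $\dim X^{**}/X<\infty$. It is a **Grothendieck space** if weak\*-null sequences in $X^*$ are weakly null. We shall use the following results.

**Lemma 2.1** [11] *$X$ is a subspace of a WCG space if and only if, for every $\epsilon>0$, $X$ is a countable union of bounded closed convex symmetric sets whose weak\* closures in $X^{**}$ lie in $X+\epsilon B^{**}$.*

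**Lemma 2.2**

*(i) [14] If $X$ is not reflexive, there are bounded sequences $(x_n)\subset X$ and $(u_k)\subset X^*$ with $\langle u_k,x_n\rangle=1$ for $k\le n$ and $\langle u_k,x_n\rangle=0$ for $k>n$.*

*(ii) [6] If $X$ is not quasi-reflexive, some subspace $Y\subset X^*$ separates the points of $X$ while $\{x\in X\mid\sup_{u\in Y\cap B^*}\langle u,x\rangle\le1\}$ is unbounded.*

*(iii) [22] If $X^{**}/X$ is separable, then $X$ is the direct sum of a reflexive and a separable space. In particular, it is WCG.*

*(iv) [3] If $X$ is a Grothendieck space, then $\operatorname{dom}\varphi^{**}=X^{**}$ for all $\varphi\in\Phi(X)$.*

## 3 The dual value of a decomposition

We first check that adding a convex function to both components never lowers the dual value.

**Lemma 3.1** *The inclusion*

$$\operatorname{epi}g^*-(0,\alpha)\subset E \tag{7}$$

*holds for every real $\alpha<D(f,g)$, and it implies $\alpha\le D(f,g)$. Moreover, $D_\varphi\le D_{\varphi+\psi}\le\inf(\mathrm P)$ for all $\varphi,\psi\in\Phi(X)$.*

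*Proof.* Let $\theta(x^*):=\inf\{r\mid(x^*,r)\in E\}$. Then $D(f,g)=\inf_{\operatorname{dom}g^*}(g^*-\theta)$, which gives the first assertion.

Adding $\operatorname{epi}\psi^*$ to both sides of (7) and using (5), we get $D(f,g)\le D(f+\psi,g+\psi)$. Every member of $E$ lies below $f$ on $A$, so (7) implies $g+\alpha\le f$ on $A$. Hence $D(f,g)\le\inf(\mathrm P)$. Both inequalities hold for every decomposition, which proves the second assertion. □

Suppose that $f-g=f'-g'$ with all four functions in $\Phi(X)$. Then $D(f',g')\le D(f'+f,g'+f)=D_{f'}$. So, for $f,g\in\Phi(X)$, the number $D^\sharp$ is the supremum of the dual values over *all* continuous DC decompositions of the objective.

For $M\subset X^{**}$ put

$$V(M):=\inf\{f^{**}(\xi)-g^{**}(\xi)\mid\xi\in\widehat A\cap\operatorname{dom}f^{**}\cap M\},\qquad V^\sharp:=\lim_{\epsilon\downarrow0}V(N_\epsilon).$$

The limit is monotone, and $V^\sharp\le V(X)=\inf(\mathrm P)$. The next theorem shows that, once $q$ has been added, $\varphi$ acts only through the domain of its biconjugate.

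**Theorem 3.1** *For every $\varphi\in\Phi(X)$,*

$$D_\varphi\le D_{\varphi+q}=V(\operatorname{dom}\varphi^{**}).$$

*If $C$ is bounded, then $D_\varphi=V(\operatorname{dom}\varphi^{**})$.*

*Proof.* Let $\chi:=\varphi+q$. If $C$ is bounded, we also allow $\chi:=\varphi$. Put $F:=f+\chi$ and

$$\theta(x^*):=\inf\{r\mid(x^*,r)\in\operatorname{epi}F^*+K\}.$$

The function $\theta$ is convex and $\theta\ge\langle\cdot,x_0\rangle-F(x_0)$. It is also bounded above on bounded sets. In the first case this holds because $\theta\le F^*$ and $F-q$ has an affine minorant. In the second it holds because $\theta\le F^*(u_0)+\delta_C^*(\cdot-u_0)$ for any $u_0\in\operatorname{dom}F^*$.

Thus $\theta$ is norm continuous. Its conjugate on $X^{**}$ is $F^{**}+\delta_{\widehat A}$, so

$$-\theta(x^*)=\inf\{F^{**}(\xi)-\langle x^*,\xi\rangle\mid\xi\in\widehat A\cap\operatorname{dom}F^{**}\}.$$

Add $(g+\chi)^*(x^*)$, minimize over $x^*$, and interchange the two infima as in [21]. This gives

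$$D_\chi=\inf\{(f+\chi)^{**}(\xi)-(g+\chi)^{**}(\xi)\mid\xi\in\widehat A\cap\operatorname{dom}F^{**}\}.$$

By (5), $\operatorname{dom}F^{**}=\operatorname{dom}f^{**}\cap\operatorname{dom}\varphi^{**}$, and on this set the finite term $\chi^{**}(\xi)$ cancels. Hence $D_\chi=V(\operatorname{dom}\varphi^{**})$. The remaining inequality is in Lemma 3.1. □

It remains to find out how small $\operatorname{dom}\varphi^{**}$ can be. This set is convex and contains $X$. Replacing $\varphi$ by $\varphi(\cdot/\epsilon)$ multiplies it by $\epsilon$.

**Lemma 3.2** *Let $\varphi\in\Phi(X)$.*

*(i) If $\xi\in\operatorname{dom}\varphi^{**}$ and $x\in X$, then $\frac12\xi+x\in\operatorname{dom}\varphi^{**}$.*

*(ii) There is $\epsilon>0$ with $N_\epsilon\subset\operatorname{dom}\varphi^{**}$.*

*Proof.* The point in (i) is the midpoint of $\xi$ and $2x$. For (ii), choose $\epsilon$ so that $\varphi$ is bounded above on $4\epsilon B$. Then $4\epsilon B^{**}\subset\operatorname{dom}\varphi^{**}$, and (i) gives $N_\epsilon\subset X+2\epsilon B^{**}\subset\operatorname{dom}\varphi^{**}$. □

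**Lemma 3.3** *The following statements are equivalent:*

*(i) $X$ is a subspace of a WCG space,*

*(ii) $d$ is bounded on $\operatorname{dom}\psi^{**}$ for some $\psi\in\Phi(X)$,*

*(iii) $\operatorname{dom}\psi^{**}\subset N_1$ for some $\psi\in\Phi(X)$.*

*Proof.* [(i) ⟹ (ii)] Let $X\subset W$, where $W$ is the closed linear span of a weakly compact absolutely convex set $Q$. Define

$$\psi(x):=\sum_{n\ge1}\big(\operatorname{dist}(x,nQ)-1\big)_+\qquad(x\in X).$$

The distances are $1$-Lipschitz and decrease pointwise to $0$. So the sum is locally finite, $\psi\in\Phi(X)$, and $\psi\ge n(\operatorname{dist}(\cdot,nQ)-1)$ for every $n$.

Identify $X^{**}$ with $X^{\perp\perp}\subset W^{**}$, and let $\xi\in X^{**}$ satisfy $d(\xi)>2+2\beta$ with $\beta>0$. For $w\in W$,

$$\operatorname{dist}(w,X)=\sup\{\langle u,w-\xi\rangle\mid u\in X^\perp,\ \|u\|\le1\}\le\|w-\xi\|.$$

Hence $d(\xi)\le2\|w-\xi\|$, and so $\|w-\xi\|>1+\beta$. Therefore $\xi$ is outside the weak\*-compact convex set $nQ+(1+\beta)B_{W^{**}}$. Separation gives $u\in W^*$ with $\|u\|=1$ and $\langle u,\xi\rangle>\sup_{nQ}u+1+\beta$.

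The function $n(u-\sup_{nQ}u-1)$, restricted to $X$, is an affine minorant of $\psi$. Thus $\psi^{**}(\xi)\ge n\beta$ for all $n$. This proves $\operatorname{dom}\psi^{**}\subset N_2$.

[(ii) ⟹ (iii)] Rescale the variable.

[(iii) ⟹ (i)] Given $\epsilon>0$, the sets $\{x\in nB\mid\psi(\pm x/\epsilon)\le n\}$, $n\ge 1$, are bounded, closed, convex and symmetric, and they cover $X$. Their weak\* closures lie in $\epsilon\operatorname{dom}\psi^{**}\subset X+2\epsilon B^{**}$. Lemma 2.1 applies. □

For Lipschitz data, $V^\sharp$ can be computed inside $X$. In that case $L$ always denotes the sum of the Lipschitz constants of $f$ and $g$.

**Lemma 3.4** *One has $A_\epsilon=X\cap(\widehat A+\epsilon B^{**})$. If $f$ and $g$ are Lipschitz on $X$, then $V^\sharp=\lim_{\epsilon\downarrow0}\inf_{A_\epsilon}(f-g)$.*

*Proof.* The inclusion $\supset$ is immediate. Let $x\in X$ be such that $x+\epsilon B^{**}$ misses $\widehat A$. By weak\* compactness, there are $(u_i,r_i)\in K$, $1\le i\le m$, such that the image of this ball under $\xi\mapsto(\langle u_i,\xi\rangle-r_i)_i$ misses $-\mathbb R_+^m$. The image is compact and convex. Strict separation yields a nonnegative combination $(u,r)\in K$ of the $(u_i,r_i)$ whose minimum on the ball is positive. That minimum is $\langle u,x\rangle-\epsilon\|u\|-r$, so $x\notin A_\epsilon$.

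Consequently, each point of $A_\epsilon$ is within $\epsilon$ of a point of $\widehat A\cap N_\epsilon$, and each point of $\widehat A\cap N_\epsilon$ is within $2\epsilon$ of a point of $A_{2\epsilon}$. As $f^{**}-g^{**}$ is $L$-Lipschitz,

$$\inf_{A_{2\epsilon}}(f-g)-2L\epsilon\le V(N_\epsilon)\le\inf_{A_\epsilon}(f-g)+L\epsilon .$$

Let $\epsilon\downarrow0$. □

## 4 The best Toland-Fenchel-Lagrange bound

### 4.1 The best bound for DC programs

When $X$ is a subspace of a WCG space, we fix any $\psi$ as in Lemma 3.3(iii) and put

$$\varphi_\epsilon:=\psi(\cdot/\epsilon)+q\qquad(\epsilon>0). \tag{8}$$

These functions depend neither on the objective nor on the constraints.

**Theorem 4.1 (Best dual bound)** *In every Banach space, $D^\sharp\le V^\sharp\le\inf(\mathrm P)$. If $X$ is a subspace of a WCG space, then $D_{\varphi_\epsilon}\ge V(N_\epsilon)$ for all $\epsilon>0$, and*

$$D^\sharp=\lim_{\epsilon\downarrow0}D_{\varphi_\epsilon}=V^\sharp .$$

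*If, in addition, $f$ and $g$ are Lipschitz, then (2) holds.*

*Proof.* For $\varphi\in\Phi(X)$, Theorem 3.1 and Lemma 3.2(ii) give $\epsilon>0$ with $D_\varphi\le V(N_\epsilon)\le V^\sharp$. Hence $D^\sharp\le V^\sharp$.

If $X$ is a subspace of a WCG space, Theorem 3.1 gives

$$D^\sharp\ge D_{\varphi_\epsilon}=V(\epsilon\operatorname{dom}\psi^{**})\ge V(N_\epsilon),$$

and the right-hand side tends to $V^\sharp$. The last assertion follows from Lemma 3.4. □

We now prove the converse. If $X=Y^*$ is the dual of a Banach space $Y$, we view $Y$ as a subspace of $X^*$ and denote by $\pi:X^{**}\to X$ the restriction to $Y$. This is a projection onto $X$ with $\|\pi\|\le1$ and kernel $Y^\perp$.

**Theorem 4.2** *Suppose that $X$ is not a subspace of a WCG space.*

*(i) There are a Hilbert space $H$ and a program on $X\times H$, with affine constraints, $f=0$ and $g$ Lipschitz, for which $\inf(\mathrm P)=V^\sharp=0$ and $D^\sharp\le-\frac13$.*

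*(ii) If $X=Y^*$, then the program with $f=0$, $g=\|\cdot\|$, $C=X$ and constraints $\langle y,x\rangle\le0$ $(y\in Y)$ has $\inf(\mathrm P)=V^\sharp=0$ and $D^\sharp=-\infty$.*

*Proof.* By Lemma 3.3, $d$ is unbounded on $\operatorname{dom}\psi^{**}$ for every $\psi\in\Phi(X)$.

(i) Since $X$ is not reflexive, the set

$$\Gamma:=\{\gamma\in X^{**}\mid\|\gamma\|\le2,\ d(\gamma)=1\}$$

is nonempty. For $\gamma\in\Gamma$ let $U_\gamma:=\{u\in B^*\mid\langle u,\gamma\rangle=0\}$. For $x\in X$ and $t\in\mathbb R$ we have $\|x-t\gamma\|\ge\max\{|t|,\|x\|-2|t|\}\ge\|x\|/3$. So (3) gives

$$\sup_{u\in U_\gamma}\langle u,x\rangle\ge\tfrac13\|x\|. \tag{9}$$

Let $H:=\ell_2(\Gamma)$, with unit vectors $e_\gamma$, and give $X\times H$ the norm $\|x\|+\|z\|$. Take $C=X\times H$, $f=0$,

$$g(x,z):=\tfrac13\|x\|+2\sup_{\gamma\in\Gamma}z_\gamma-2,$$

and the constraints

$$\langle u,x\rangle+2z_\gamma\le2\qquad(\gamma\in\Gamma,\ u\in U_\gamma). \tag{10}$$

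The linear forms in (10) have norm $2$, so (9) gives $g\le2\epsilon$ on $A_\epsilon$. The points $(0,e_\gamma)$ are feasible, and $g$ vanishes at them. By Lemma 3.4, $\inf(\mathrm P)=V^\sharp=0$.

For each $\gamma\in\Gamma$, the point $(\gamma,e_\gamma)$ belongs to $\widehat A$. Indeed, it satisfies the constraints of index $\gamma$ with equality, and the others because $\|\gamma\|\le2$. Moreover, $g^{**}(\gamma,e_\gamma)\ge\|\gamma\|/3\ge\frac13$.

Now let $\varphi\in\Phi(X\times H)$ and $\psi:=\varphi(\cdot,0)$. The set $\operatorname{dom}\psi^{**}$ is convex, contains $0$, and $d$ is unbounded on it. So it contains some $\xi$ with $d(\xi)=2$. Affine minorants of $\varphi$ restrict to affine minorants of $\psi$, hence $\varphi^{**}(\xi,0)\le\psi^{**}(\xi)<+\infty$. Choose $x\in X$ such that $\gamma:=\frac12\xi+x$ has norm at most $2$. Then $\gamma\in\Gamma$, and Lemma 3.2(i) gives

$$(\gamma,e_\gamma)=\tfrac12(\xi,0)+(x,e_\gamma)\in\operatorname{dom}\varphi^{**}.$$

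By Theorem 3.1, $D_\varphi\le-\frac13$.

(ii) Here $A=\{0\}$, $A_\epsilon=\epsilon B$ and $\widehat A=Y^\perp$, so $\inf(\mathrm P)=V^\sharp=0$. Let $\varphi\in\Phi(X)$ and $\xi\in\operatorname{dom}\varphi^{**}$. By Lemma 3.2(i), $\eta:=\frac12(\xi-\pi\xi)$ belongs to $\widehat A\cap\operatorname{dom}\varphi^{**}$. Hence $D_\varphi\le-\|\eta\|\le-d(\xi)/2$. As $d(\xi)$ can be arbitrarily large, $D_\varphi=-\infty$. □

The product of a WCG space and a Hilbert space is WCG, so the two theorems combine as follows.

**Corollary 4.1** *$X$ is a subspace of a WCG space if and only if $D^\sharp=V^\sharp$ for all programs on $X\times H$ and all Hilbert spaces $H$. If $X$ is a dual space, it is enough to consider programs on $X$.*

We do not know whether the factor $H$ can be omitted for every $X$.

### 4.2 The best bound for convex programs

Let $g=0$. Then $D_0$ is the Fenchel-Lagrange dual value, which by (6) is the Lagrange dual value when $f\in\Phi(X)$. Write $E^{\rm seq}$ for the set of limits of weak\*-convergent *sequences* in $E$. For $M\subset X^*\times\mathbb R$ put

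$$\operatorname{val}M:=\sup\{\alpha\in\mathbb R\mid(0,-\alpha)\in M\}.$$

**Theorem 4.3** *Let $X$ be any Banach space and $g=0$. Then*

$$D_0=\operatorname{val}E,\qquad D_q=\operatorname{val}(\operatorname{cl}_{\|\cdot\|}E),\qquad D^\sharp=\operatorname{val}(E^{\rm seq}),\qquad\inf(\mathrm P)=\operatorname{val}(\operatorname{cl}_{w^*}E).$$

*Proof.* The first equality follows from Lemma 3.1, and the last from $\operatorname{cl}_{w^*}E=\operatorname{epi}(f+\delta_A)^*$. By Theorem 3.1, $D_q=\inf_{X^{**}}s_E$, so the second follows from (4). We prove the third.

Let $\varphi\in\Phi(X)$ and let $\alpha<D_\varphi$ be real. By Lemma 3.1 and (5), for each continuous affine minorant $a$ of $\varphi$ there are another one $a'$ and some $\ell\in E$ with $a+\alpha=a'+\ell$. Starting from any $a_0$ and iterating, we obtain

$$a_0+n\alpha=a_n+\ell_1+\dots+\ell_n,\qquad a_n\le\varphi,\quad\ell_i\in E .$$

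The mean $m_n=\langle u_n,\cdot\rangle-r_n$ of $\ell_1,\dots,\ell_n$ belongs to $E$, and

$$m_n\ge\alpha-\frac{\varphi-a_0}{n}\ \text{ on }X,\qquad m_n(x_0)\le f(x_0).$$

Since $\langle u_n,x\rangle=m_n(x_0+x)-m_n(x_0)$, it follows that $\liminf_n\langle u_n,x\rangle\ge\alpha-f(x_0)$ for all $x\in X$. Applying this to all real multiples of $x$ shows that $u_n\to0$ weak\*. Evaluating $m_n$ at $0$ gives $\limsup_n r_n\le-\alpha$. So the points $(u_n,\max\{r_n,-\alpha\})\in E$ converge weak\* to $(0,-\alpha)$. This proves $D^\sharp\le\operatorname{val}(E^{\rm seq})$.

Conversely, let $(u_n,r_n)\in E$ converge weak\* to $(0,-\alpha)$, and let $\beta>0$. Define

$$\varphi(x):=\sum_{n\ge1}\big(-\langle u_n,x\rangle-\beta\big)_+ .$$

The sequence $(u_n)$ is bounded and weak\*-null, so the sum is locally finite and $\varphi\in\Phi(X)$. For each finite set $J$, the function $\sum_{n\in J}(-u_n-\beta)$ is an affine minorant of $\varphi$. Hence $\varphi^{**}(\xi)\ge\sum_n(-\langle u_n,\xi\rangle-\beta)_+$, and $\liminf_n\langle u_n,\xi\rangle\ge-\beta$ for $\xi\in\operatorname{dom}\varphi^{**}$.

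If also $\xi\in\widehat A$, then $f^{**}(\xi)=s_E(\xi)\ge\langle u_n,\xi\rangle-r_n$ for all $n$, so $f^{**}(\xi)\ge\alpha-\beta$. By Theorem 3.1, $D^\sharp\ge\alpha-\beta$. □

The averaging in the first half is the device behind Rådström's cancellation law [20]. Building convex functions from weak\*-null sequences is also a known technique (see [3]).

For convex programs, any improvement on $D_q$ can itself be improved.

**Corollary 4.2** *If $g=0$ and $D_q<D^\sharp$, then $D_\varphi<D^\sharp$ for all $\varphi\in\Phi(X)$. In particular, (CC) then fails for every $f+\varphi$.*

*Proof.* Here $D^\sharp$ is finite, and some $\xi_0\in\widehat A$ has $f^{**}(\xi_0)<D^\sharp$. Given $\varphi$, Lemma 3.2(ii) provides $t\in(0,1)$ with $2t\xi_0\in\operatorname{dom}\varphi^{**}$.

Let $\eta\in\widehat A\cap\frac12\operatorname{dom}\varphi^{**}$. The point $(1-t)\eta+t\xi_0$ belongs to $\widehat A$. It also belongs to $\operatorname{dom}\varphi^{**}$, being the midpoint of $2(1-t)\eta$ and $2t\xi_0$. By the convexity of $f^{**}$ and Theorem 3.1, applied to $\varphi$ and to $\varphi(2\,\cdot)$,

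$$D_\varphi\le(1-t)V(\tfrac12\operatorname{dom}\varphi^{**})+tf^{**}(\xi_0)\le(1-t)D^\sharp+tf^{**}(\xi_0)<D^\sharp .$$

Finally, (CC) for $f+\varphi$ would give $D_\varphi=\inf(\mathrm P)\ge D^\sharp$. □

**Corollary 4.3** *Suppose that every point in the weak\* closure of a bounded subset of $X^*$ is the weak\* limit of a sequence from that subset. Then $D^\sharp=V^\sharp$ whenever $g=0$.*

*Proof.* Let $\alpha<V^\sharp$ be real, and choose $\epsilon>0$ with $s_E\ge\alpha$ on $N_\epsilon$. Put $c:=(f(x_0)-\alpha)/\epsilon\ge0$. If $d(\xi)>\epsilon$ and $t:=\epsilon/d(\xi)$, then $(1-t)x_0+t\xi\in N_\epsilon$, so $\alpha\le(1-t)f(x_0)+ts_E(\xi)$. It follows that $s_E+c\,d\ge\alpha$ on $X^{**}$.

Let $G\subset X$ be a finite-dimensional subspace and $M:=E+(cB^*\cap G_\perp)\times\{0\}$. By (3), $s_M=s_E+c\operatorname{dist}(\cdot,G)\ge\alpha$. By (4), $(0,-\alpha)\in\operatorname{cl}_{\|\cdot\|}M$. So, for any $\beta>0$, the bounded set

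$$T:=\{u\in(c+1)B^*\mid(u,\beta-\alpha)\in E\}$$

contains functionals whose restrictions to $G$ have arbitrarily small norm. As $G$ is arbitrary, $0\in\operatorname{cl}_{w^*}T$, and the hypothesis gives $(0,\beta-\alpha)\in E^{\rm seq}$. Thus $D^\sharp\ge V^\sharp$ by Theorem 4.3. The reverse inequality is in Theorem 4.1. □

**Example 4.1.** Let $Y$ be the James tree space [15], which is separable, contains no copy of $\ell_1$, and has a nonseparable dual $X=Y^*$. By [4, 18], $X$ satisfies the hypothesis of Corollary 4.3. It is not a subspace of a WCG space, because such a subspace with weak\*-separable dual is separable (see [10]). So $D^\sharp=V^\sharp$ for every convex program on $X$, while the concave program of Theorem 4.2(ii) has $V^\sharp=0$ and $D^\sharp=-\infty$. Convex programs alone therefore do not detect the condition in Corollary 4.1 for dual spaces.

## 5 A generalized Farkas lemma

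Formula (2) suggests the following **relaxation condition**, which involves the constraints only:

$$\textbf{(RC)}\qquad e(\epsilon):=\sup_{x\in A_\epsilon}\operatorname{dist}(x,A)\longrightarrow0\quad\text{as }\epsilon\downarrow0 .$$

**Theorem 5.1 (Farkas lemma)** *Let $X$ be a subspace of a WCG space, and let $\varphi_\epsilon$ be given by (8). The following statements are equivalent:*

*(i) Condition (RC) holds,*

*(ii) $D^\sharp=\inf(\mathrm P)$ for all Lipschitz convex $f$ and $g$,*

*(iii) For all Lipschitz convex $f,g$ and all $\alpha\in\mathbb R$, the assertions (a) and (b) below are equivalent:*

> *(a) $x\in C,\ h(x)\in-S\implies f(x)-g(x)\ge\alpha$,*
>
> *(b) for each $\beta>0$ there is $\epsilon>0$ such that every $x^*\in X^*$ admits $\lambda\in S^+$ with*
> $$(g+\varphi_\epsilon)^*(x^*)-(f+\varphi_\epsilon+\lambda h+\delta_C)^*(x^*)\ge\alpha-\beta .$$

*Proof.* [(i) ⟹ (ii)] We have $\inf(\mathrm P)-Le(\epsilon)\le\inf_{A_\epsilon}(f-g)\le\inf(\mathrm P)$ for small $\epsilon$. Apply (2).

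[(ii) ⟹ (iii)] If (a) holds, then $D_{\varphi_\epsilon}\to\inf(\mathrm P)\ge\alpha$ by Theorem 4.1. So $D_{\varphi_\epsilon}>\alpha-\beta$ for small $\epsilon$, and (6) gives (b). Conversely, (b) gives $D^\sharp\ge\alpha$, and (a) follows from Lemma 3.1.

[(iii) ⟹ (i)] Take $f=0$, $g=\operatorname{dist}(\cdot,A)$ and $\alpha=0$. Then (a) holds, hence so does (b), and $0\le D^\sharp\le V^\sharp=-\lim_{\epsilon\downarrow0}e(\epsilon)$. □

In any Banach space, (RC) holds as soon as (CC) holds for one function $\varphi\in\Phi(X)$ in place of $f$. Indeed, for $f=0$ and $g=\operatorname{dist}(\cdot,A)$, [8, Theorem 4.2] then gives $0=D_\varphi\le V^\sharp=-\lim e(\epsilon)$. Example 7.1 shows that the converse is false.

In dual spaces, a large class of systems needs no qualification at all.

**Theorem 5.2** *Let $X=Y^*$. Consider the programs in which $f$ and $g$ are Lipschitz, $C$ is $\sigma(X,Y)$-closed, and every $\lambda h$, $\lambda\in S^+$, is $\sigma(X,Y)$-l.s.c. Then $D^\sharp=\inf(\mathrm P)$ for all these programs if and only if $X$ is a subspace of a WCG space. In that case they satisfy*

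$$\inf(\mathrm P)-2L\epsilon\le D_{\varphi_\epsilon}\le\inf(\mathrm P)\qquad(\epsilon>0).$$

*Proof.* Necessity is Theorem 4.2(ii). For sufficiency, let $\xi\in\widehat A$. The functions $\delta_C$ and $\lambda h$ are the suprema of their affine minorants $(y,r)$ with $y\in Y$. These minorants belong to $K$, so $\langle y,\pi\xi\rangle=\langle y,\xi\rangle\le r$. Hence $\pi\xi\in C$ and $\lambda h(\pi\xi)\le0$ for all $\lambda\in S^+$. That is, $\pi\xi\in A$.

Since $I-\pi$ vanishes on $X$ and has norm at most $2$, we have $\|\xi-\pi\xi\|\le2d(\xi)$. Therefore $V(N_\epsilon)\ge\inf(\mathrm P)-2L\epsilon$, and Theorem 4.1 applies. □

## 6 Duality without constraint qualification and the geometry of the space

We now ask in which spaces the gap can be removed for arbitrary convex constraints, or for arbitrary linear equations, and in which spaces the decomposition plays no role.

**Theorem 6.1** *The following statements are equivalent:*

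*(i) $X$ is reflexive,*

*(ii) $D_q=\inf(\mathrm P)$ for every program on $X$,*

*(iii) $D^\sharp=\inf(\mathrm P)$ for every program on $X$ with $f\in X^*$, $g=0$, bounded $C$ and countably many linear inequality constraints.*

*Proof.* If $X$ is reflexive, then $D_q=V(X^{**})=V(X)$ by Theorem 3.1. So (i) implies (ii), and (ii) clearly implies (iii).

[(iii) ⟹ (i)] Suppose that $X$ is not reflexive, and take $(x_n)$, $(u_k)$ from Lemma 2.2(i). Let $C$ be the closed convex hull of $\{0,x_1,x_2,\dots\}$. On $C$ we have $u_1\ge u_2\ge\dots\ge0$. Also $u_k\to0$ pointwise on $C$, since this holds at each $x_n$ and $(u_k)$ is bounded. Put

$$w:=\sum_{n\ge1}2^{-n}(u_n-u_{n+1})\in X^*,$$

so that $\langle w,x_n\rangle=2^{-n}$. Take $f=-u_1$ and the constraints $\langle w-u_k,x\rangle\le0$, $k\ge1$.

The origin is feasible. At any feasible point, $w\le\lim_ku_k=0$, so all the nonnegative differences $u_n-u_{n+1}$ vanish there. Hence $u_1=0$ on $A$, and $\inf(\mathrm P)=0$.

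Let $\xi$ be a weak\* cluster point of $(x_n)$. Then $\langle u_k,\xi\rangle=1$ for all $k$, and $\langle w,\xi\rangle=0$. The points $\xi_n:=(1-2^{-n})x_n+2^{-n}\xi$ lie in the weak\* closure of $C$ and satisfy $\langle w,\xi_n\rangle\le2^{-n}\le\langle u_k,\xi_n\rangle$ for all $k$. So $\xi_n\in\widehat A$. Since $d(\xi_n)\to0$ and $f^{**}(\xi_n)=-1$, we get $D^\sharp\le V^\sharp\le-1$. □

**Theorem 6.2** *$X$ is quasi-reflexive if and only if $D^\sharp=\inf(\mathrm P)$ for every program on $X$ with Lipschitz $f$ and $g$, $C=X$, $S=\{0\}$ and $h$ continuous and affine.*

*Proof.* For such a program, let $Y\subset X^*$ be the subspace formed by the linear parts of the functions $\lambda h$, and let $M:=Y^\perp\cap X$. Then $\widehat A=x_0+Y^\perp$ and $A=x_0+M$.

*Necessity.* If $X$ is quasi-reflexive, then $Y^\perp/M$ is finite-dimensional. The seminorms $d$ and $\operatorname{dist}(\cdot,M)$ on $Y^\perp$ both have kernel $M$, so they are equivalent. Hence $\operatorname{dist}(\xi,A)\le c\,d(\xi)$ on $\widehat A$ for some $c$, and $V(N_\epsilon)\ge\inf(\mathrm P)-Lc\epsilon$. Lemma 2.2(iii) and Theorem 4.1 give $D^\sharp=\inf(\mathrm P)$.

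*Sufficiency.* If $X$ is not quasi-reflexive, take $Y$ from Lemma 2.2(ii) and $h(x):=(\langle u,x\rangle)_{u\in Y}\in\mathbb R^Y$. Then $A=\{0\}$, and $A_\epsilon=\epsilon A_1$ is symmetric and unbounded. By the uniform boundedness principle, some $f\in X^*$ is unbounded below on $A_1$. With $g=0$, we get $\inf(\mathrm P)=0$ and $D^\sharp\le V^\sharp=-\infty$. □

The implication (i) ⟹ (ii) of Theorem 6.1 is the familiar effect of coercivity in reflexive spaces. In view of Theorem 4.3, the counterexamples in the last two proofs are counterparts of known facts on weak\* derived sets of convex sets [19, Theorem 2] and of subspaces [6, 9]. Their new feature is that the gap persists for all decompositions.

**Theorem 6.3** *The following statements are equivalent:*

*(i) $X$ is a Grothendieck space,*

*(ii) $D^\sharp=D_q$ for every program on $X$,*

*(iii) For every program on $X$ with bounded $C$, the value $D_\varphi$ does not depend on $\varphi\in\Phi(X)$.*

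*Proof.* [(i) ⟹ (ii)] By Lemma 2.2(iv) and Theorem 3.1, $D_\varphi\le V(X^{**})=D_q$ for all $\varphi$.

[(ii) ⟹ (iii)] For bounded $C$, Theorem 3.1 gives $D_0=D_q$. Moreover, $D_0\le D_\varphi\le D^\sharp$ by Lemma 3.1.

[(iii) ⟹ (i)] Suppose that some weak\*-null sequence $(u_n)$ is not weakly null. Passing to a subsequence and rescaling, we may assume that $\langle u_n,\xi\rangle=1$ for some $\xi\in X^{**}$ and all $n$. Take $C=\|\xi\|B$ and the constraints $\langle u,x\rangle\le0$, $u\in\ker\xi$. Take $g=0$ and $f\in X^*$ with $\langle f,\xi\rangle=-1$.

Since $\xi\in\widehat A$, we have $D_0\le-1$. On the other hand, $-f-u_n\in\ker\xi$, so $(-u_n,0)=(f,0)+(-f-u_n,0)\in E$. Thus $(0,0)\in E^{\rm seq}$, and $D^\sharp\ge0$ by Theorem 4.3. This contradicts (iii). □

For instance, on $\ell_\infty$ or $L^\infty[0,1]$ with bounded $C$, no continuous change of decomposition has any effect on the gap. The next section shows how different $\ell_1$ is.

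## 7 An application: semi-definite constraints with infinitely many variables

Let $X=\ell_1=c_0^*$ and consider

$$(\mathrm{SDP})\qquad\inf\ f(x)-g(x)\quad\text{subject to}\quad x\in C,\quad F_0+\sum_{i\ge1}x_iF_i\succeq0 .$$

Here $C$ is convex and weak\*-closed, $f$ and $g$ are convex and Lipschitz, and the $F_i$ are symmetric $(n\times n)$-matrices with $F_i\to0$. The case of finitely many variables is treated in [8, Section 7] under the assumption that $K$ is closed. No such assumption is made here.

For a symmetric matrix $\Lambda$ put $\hat F^*(\Lambda):=(\operatorname{Tr}[\Lambda F_i])_{i\ge1}\in c_0$. Define

$$\psi(x):=\sum_{k\ge1}\Big(\sum_{i\ge k}|x_i|-1\Big)_+,\qquad\varphi_\epsilon:=\psi(\cdot/\epsilon)+\|\cdot\|_1^2 .$$

**Theorem 7.1** *If (SDP) is feasible, then for every $\epsilon>0$ the value*

$$\inf_{x^*\in\ell_\infty}\ \sup_{\Lambda\succeq0}\Big\{(g+\varphi_\epsilon)^*(x^*)-(f+\varphi_\epsilon+\delta_C)^*\big(x^*+\hat F^*(\Lambda)\big)-\operatorname{Tr}[\Lambda F_0]\Big\}$$

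*lies between $\inf(\mathrm{SDP})-2L\epsilon$ and $\inf(\mathrm{SDP})$.*

*Proof.* The sum defining $\psi$ is locally finite, so $\psi\in\Phi(\ell_1)$. Let $G_k$ be the span of the first $k-1$ unit vectors. Then $\psi\ge k(\operatorname{dist}(\cdot,G_k)-1)$, and (3) gives $\psi^{**}\ge k(d-1)$ for every $k$. So $\operatorname{dom}\psi^{**}\subset N_1$, and $\psi$ may be used in (8).

Let $S$ be the cone of positive semi-definite matrices and $h(x):=-F_0-\sum_ix_iF_i$. The functions $\Lambda h=-\operatorname{Tr}[\Lambda F_0]-\langle\hat F^*(\Lambda),\cdot\rangle$ are weak\*-continuous. By (6), the displayed value is $D_{\varphi_\epsilon}$. Theorem 5.2 gives the conclusion. □

**Example 7.1.** Let $n=1$, $F_0=0$, $F_i=-1/i$ and $C=\{x\in\ell_1\mid x\ge0,\ \|x\|_1\le1\}$. The constraint reads $\sum_ix_i/i\le0$, so $A=\{0\}$. Put $\psi_\epsilon:=\psi(\cdot/\epsilon)$ for $0<\epsilon\le1$, and let $m:=(1,1,\dots)\in\ell_\infty$.

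Each $\xi\in\widehat A$ is a positive functional on $\ell_\infty$ with $\langle m,\xi\rangle\le1$ that vanishes at $(1/i)_i$. It therefore vanishes on finitely supported sequences. The function $k(\epsilon^{-1}\sum_{i\ge k}x_i-1)$ is an affine minorant of $\psi_\epsilon$, so

$$\psi_\epsilon^{**}(\xi)\ge k\big(\epsilon^{-1}\langle m,\xi\rangle-1\big)\qquad\text{for all }k .$$

Thus $\langle m,\xi\rangle\le\epsilon$ on $\widehat A\cap\operatorname{dom}\psi_\epsilon^{**}$.

If $\xi_0\in\ell_1^{**}$ is a weak\* cluster point of the unit vectors, then $\xi_0\in\widehat A$ and $\langle m,\xi_0\rangle=1$. Since $\psi_\epsilon=0$ on $\epsilon B$, we also have $\epsilon\xi_0\in\widehat A\cap\operatorname{dom}\psi_\epsilon^{**}$. Hence the maximum of $m$ is $1$ on $\widehat A$, and $\epsilon$ on $\widehat A\cap\operatorname{dom}\psi_\epsilon^{**}$. As $C$ is bounded, Theorem 3.1 gives the dual values exactly.

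For the linear objective $f(x)=-\sum_ix_i$, $g=0$, we find

$$\inf(\mathrm{SDP})=0,\qquad D_0=D_q=-1,\qquad D_{\psi_\epsilon}=-\epsilon .$$

By Corollary 4.2, no $\varphi\in\Phi(\ell_1)$ gives a zero gap. So (CC) fails for every continuous convex function, although (RC) holds by Theorems 5.1 and 5.2.

For the concave objective $f=0$, $g(x)=(\sum_ix_i-\frac12)_+$, we find

$$\inf(\mathrm{SDP})=0,\qquad D_0=D_q=-\tfrac12,\qquad D_{\psi_\epsilon}=0\quad\text{for }\epsilon\le\tfrac12 .$$

Here a single change of decomposition removes the gap entirely, so Corollary 4.2 does not extend to DC programs.
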